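# Multivariate Regression with Unknown Basis Functions of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Summary**

We consider regression functions $m=g(\phi_1,\dots,\phi_q)$ on $\mathbb R^d$, where $g$ has Hölder smoothness $\beta$ and the basis functions $\phi_j$ are unknown mixtures of indicator functions with bounded total weight. Their number is arbitrary and they may be discontinuous. We assume that $|m|\le1$, that the errors are sub-Gaussian and that $d$ is fixed. The design distribution is unrestricted. We derive a Taylor theorem for such bases and use it to construct an adaptive estimator which is computable in polynomial time.

For bases built from half-spaces, such as shallow neural networks, and $d\ge2$, its mean integrated squared error is $O(n^{-2b/(2b+d)})$ up to logarithms, with $b=\min\{\beta,(d+1)/2\}$. For bases built from orthants, which include all bases of bounded variation without interactions, the same holds with $b=\min\{\beta,d\}$. In that case there is no logarithm if $\beta<d$, and $d$ can be replaced by an intrinsic dimension of the design. Both exponents are minimax. Thus, in the worst case, an unknown basis leaves the classical exponent unchanged exactly when $\beta\le(d+1)/2$ and $\beta\le d$, respectively.

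**Key Words:** Bounded variation, composite functions, convex relaxation, minimax rate, simplicial partition, Taylor expansion.

## 1 Introduction

Local polynomial fitting rests on the assumption that the regression function is smooth in the coordinates in which the data were recorded. With smoothness $\beta$ in $d$ dimensions, the best possible mean integrated squared error has order $n^{-2\beta/(2\beta+d)}$ (Stone, 1982).

Einbeck (2003, 2004) replaced the coordinates by general basis functions $\Phi=(\phi_1,\dots,\phi_q)^T$. For bases without interactions he showed that the bias is governed by the smoothness of $m$ as a function of $\Phi$. Two difficulties remained. No Taylor theorem was available for general bases. Moreover a good basis is rarely known, and the proposal to take it from the data was supported by simulation only.

We therefore ask the following question. Suppose that $m=g\circ\Phi$ is smooth in some basis about which we know almost nothing. Can Stone's rate still be attained, and by an estimator that can be computed?

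Two lines of work come close. The first treats composite functions. Horowitz & Mammen (2007), Baraud & Birgé (2014) and Schmidt-Hieber (2020) obtain the slower of the rates for the outer and the inner functions. For $q=d$ our exponents can be anticipated from their entropy arguments. Their estimators, however, require the global minimum of a nonconvex criterion or a selection among exponentially many models, and their bounds depend on the number of arguments of $g$. Juditsky, Lepski & Tsybakov (2009) treat a single Hölder inner function under sup-norm loss.

The second line uses convex programs for functions of bounded variation, which in our terms means that $g$ is linear. For variation with respect to ridge functions see Barron (1993), Bach (2017), Parhi & Nowak (2023) and Yang & Zhou (2023). For Hardy–Krause variation, Fang, Guntuboyina & Sen (2021), Bibaut & van der Laan (2019) and Ki & Guntuboyina (2026) obtain the rate $n^{-2/3}$ up to logarithms.

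We show that, for bases of bounded variation with respect to half-spaces or orthants, the composite problem has a convex relaxation of polynomial size which keeps the minimax exponent. This holds for every smoothness of $g$, every number of basis functions and every design. To our knowledge no polynomial-time estimator with these rates was known. The basis itself is never estimated.

In Section 2 we introduce the model and the Taylor theorem. Section 3 provides the estimators and their risk conditional on the design. Examples follow in Section 4. In Section 5 the tuning parameters are chosen from the data and matching lower bounds are given. Section 6 contains a discussion. Conditions and proofs are collected in the Appendix.

## 2 A Taylor theorem for a general basis

We observe
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n,\quad n\ge2,$$
with design $\mathbb X=(X_1,\dots,X_n)$ in a set $\mathcal X\subset\mathbb R^d$. Functions on the design are identified with vectors in $\mathbb R^n$. We write $\langle f,f'\rangle_n=n^{-1}\sum_i f_if'_i$ and $\|f\|_n^2=\langle f,f\rangle_n$.

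Let $\mathcal R$ be a family of subsets of $\mathbb R^d$. We assume that on $\mathcal X$
$$m=g\circ\Phi,\qquad \Phi(x)=\Phi_0+\int v(R)\,1_R(x)\,\mu(dR).\tag{1}$$
Here $\mu$ is a probability measure on $\mathcal R$, $\Phi_0\in\mathbb R^q$, and $\|v(R)\|\le1$ for some norm on $\mathbb R^q$. Thus the basis has variation at most one with respect to $\mathcal R$. Any other finite bound can be absorbed in the Hölder constant of $g$.

Two families will be studied. The first consists of intersections of boundedly many half-spaces, see (A4). The second consists of the *orthants* $U_1\times\dots\times U_d$, where each $U_a$ is $\mathbb R$ or an open or closed upper half-line, see (A5).

The letter $C$ denotes constants which depend only on $d$ and on the numbers $\sigma,\beta,\Lambda,\nu,k,A$ in Appendix A. They do not depend on $n$, $q$, the norm, the basis or the design.

**Theorem 1 (Taylor expansion into regressograms).**
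*Let $\mathcal R$ be any family of sets, assume (A2) and (A3), and let $J\ge0$ be an integer with $2^J\le n$. For every design there are random functions $t_0,\dots,t_J$ on the design such that*
$$\max_i\Big|m(X_i)-\sum_{\ell=0}^J E\,t_\ell(X_i)\Big|\le C(2^{-\beta J}+n^{-1}),\qquad |t_\ell|\le C2^{-\beta\ell},\tag{2}$$
*and each realization of $t_\ell$ is a function of the indicators of at most $C2^\ell\log n$ sets from $\mathcal R$.*

*If $\mathcal R$ consists of orthants, (2) can also be achieved with each realization of $t_\ell$ constant on the cells of a product partition which has at most $C2^\ell$ intervals on each axis.*

The expectation in (2) is a finite convex combination and has nothing to do with the data. The theorem turns smoothness in an unknown basis into a convex statement: the $\ell$-th term lies in the convex hull of step functions of height about $2^{-\beta\ell}$ with about $2^\ell$ cuts. For $\beta>1$, a single step function with so few cuts could not in general reach the accuracy $2^{-\beta\ell}$. The gain comes from averaging.

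The proof applies Maurey's sampling argument (see Barron, 1993) separately to each factor of a local Taylor polynomial.

## 3 Risk bounds for an arbitrary design

There are exponentially many step functions of this kind. We now enclose their convex hull in a set of polynomial description which is still small enough statistically.

### 3.1 Basis functions built from half-spaces

We use windows which few hyperplanes cut. The partition theorem of Matoušek (1992) gives the following. For $n$ distinct points in $\mathbb R^d$, $d\ge2$, and $1\le N\le n$, one can compute in polynomial time a partition into at most $N$ classes, each of size at most $4n/N$, such that for every hyperplane at most $CN^{1-1/d}$ classes have points strictly on both sides.

For each subset of the design which can be cut off by a half-space, choose an open half-space which does so and has no design point on its boundary. This gives a family $\mathcal H$ with $|\mathcal H|\le Cn^d$. Move tied design points slightly apart, without changing their membership in any $H\in\mathcal H$, and apply the partition theorem. We call the classes *windows*.

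Pick one point of each window as its centre, and let $z_i$ be the centre of the window of $X_i$. Then
$$n^{-1}\,\#\{i:1_H(X_i)\ne1_H(z_i)\}\le CN^{-1/d}\qquad(H\in\mathcal H).\tag{3}$$
After small shifts of the half-spaces, no point of a segment $[z_i,X_i]$ lies on two of the boundaries. If $\partial H$ meets this segment, call the intersection point $y_{iH}$. For $H\in\mathcal H$ and an intersection $S$ of at most $d$ open half-spaces, put
$$\chi_{H,S}(i)=\{1_H(X_i)-1_H(z_i)\}\,1_S(y_{iH}),\tag{4}$$
with value zero if there is no intersection.

Like the regressors $\Phi(X_i)-\Phi(x)$ of Einbeck (2003), these functions are centred within each window. They record whether the path from the centre to $X_i$ passes through a given piece of a hyperplane. Let $\mathcal D$ be the set of distinct nonzero vectors (4), so that $|\mathcal D|\le Cn^{d+d^2}$.

The estimator $\hat f_{N,\rho}$ minimizes $\|Y-f\|_n^2$ over all
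$$f=f_0+\sum_{\chi\in\mathcal D}\theta_\chi\chi,\qquad f_0\text{ constant on each window},\qquad \sum_{\chi}|\theta_\chi|\,\|\chi\|_n\le\rho.\tag{5}$$
It is a local constant fit with a lasso correction.

**Theorem 2.**
*Assume (A1) to (A4) and let $b=\min\{\beta,(d+1)/2\}$. There are $N$ and $\rho$, depending only on $n$ and the constants, such that for every design*
$$E\big(\|\hat f_{N,\rho}-m\|_n^2\,\big|\,\mathbb X\big)\le C\,n^{-2b/(2b+d)}(\log n)^{d/2+2}.\tag{6}$$

The number $(d+1)/2$ arises as follows. An arrangement of $r$ hyperplanes has $O(r^d)$ facets, but these lie in only $r$ hyperplanes. By (3), the total mass of the corresponding functions (4) is $O(rN^{-1/d})$. A bounded step function on the arrangement therefore costs only $O(r^{(d+1)/2}N^{-1/(2d)})$ in (5).

Low crossing numbers were used earlier to approximate mixtures of ridge functions, which corresponds to linear $g$. See Matoušek (1996) and Ma, Siegel & Xu (2022).

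### 3.2 Basis functions built from orthants

In this case we can remove the logarithm and adapt to the dimension of the design. We say that $\mathcal X$ has *grid dimension at most $k$*, with constant $A$, if every product partition of $\mathbb R^d$ with at most $r$ intervals on each axis has at most $Ar^k$ cells which meet $\mathcal X$.

Every set satisfies this with $k=d$ and $A=1$. A value $k<d$ applies if all but $k$ predictors take finitely many values. It also applies if $\mathcal X$ lies in a real algebraic variety of dimension $k$ (Basu, Pollack & Roy, 1996). The property is preserved by monotone transformations of the single predictors.

Let $L=\lceil\log_2n\rceil$ and define the mid-ranks
$$F_a(t)=\frac{\#\{i:X_{ia}<t\}+\#\{i:X_{ia}\le t\}}{2n}.$$
A *rank box of shape* $j\in\{0,\dots,L\}^d$ is a nonempty set
$$B=\{i:F_a(X_{ia})\in I_a,\ a=1,\dots,d\},$$
where $I_a\subset[0,1)$ is a half-open dyadic interval of length $2^{-j_a}$. Boxes of different shapes are counted as different. There are at most $n(L+1)^d$ of them.

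Given integers $0\le J\le L$ and $s\ge4$, set
$$\pi_B=\frac{|B|}n,\qquad w_B=w_j=\Big(1+\max_a|j_a-J|\Big)^{d+1},\qquad \gamma=\frac s{s-1}.$$
The estimator $\hat f_{J,s,\rho}$ minimizes $\|Y-f\|_n^2$ over all
$$f=\sum_B\theta_B1_B,\qquad \Omega(\theta):=\Big(\sum_Bw_B\,\pi_B^{\gamma-1}|\theta_B|^\gamma\Big)^{1/\gamma}\le\rho.\tag{7}$$
This is a weighted bridge regression in the sense of Frank & Friedman (1993). The number $2^{-J}$ acts as a bandwidth, and the weights favour cubes of that size. Giving different shapes unequal importance in order to avoid logarithms is familiar from sparse grids (Bungartz & Griebel, 2004).

**Theorem 3.**
*Assume (A1) to (A3) and (A5). There are $J$, $s$ and $\rho$, depending only on $n$ and the constants, such that for every design in $\mathcal X$*
$$E\big(\|\hat f_{J,s,\rho}-m\|_n^2\,\big|\,\mathbb X\big)\le\begin{cases}C\,n^{-2\beta/(2\beta+k)},&\beta<k,\\[2pt] C\,n^{-2/3}(\log n)^{3d+5},&\beta\ge k.\end{cases}\tag{8}$$

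## 4 Examples

A bounded monotone function on the line is, up to a constant, a mixture of indicators of half-lines. By the Jordan decomposition, a function of bounded variation is a signed mixture of them. This gives the following cases of (1).

a) *Bases without interactions.* Let $m(x)=g(\phi_1(x_1),\dots,\phi_d(x_d))$ with each $\phi_a$ of bounded variation. Then Theorem 3 applies. The $\phi_a$ need not be invertible or continuous.

b) *Bases with interactions.* Theorem 3 also covers right-continuous basis functions of bounded Hardy–Krause variation on $[0,1]^d$, since these are distribution functions of signed measures (Aistleitner & Dick, 2015). All bases in Table 1 of Einbeck (2003) are of this kind.

c) *Shallow networks.* Let $\phi_j(x)=\sum_u c_{ju}\,\varphi_u(w_u^Tx)$, with monotone $\varphi_u:\mathbb R\to[0,1]$ and bounded $\sum_{j,u}|c_{ju}|$. Then Theorem 2 applies. The width, the vectors $w_u$ and the functions $\varphi_u$ are arbitrary.

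d) *Oblique tree ensembles.* Theorem 2 applies if the $\phi_j$ are sums of trees of bounded depth with linear splits, and the absolute leaf values have a bounded sum.

Table 1 shows the exponents for $\beta=2$, the smoothness behind local linear fitting. Even for Lipschitz basis functions, $m$ is in general no smoother than Lipschitz. The last column gives Stone's exponent for that smoothness.

| $d$ | known linear basis | unknown basis, a), b) | unknown basis, c), d) | Lipschitz $m$ |
|---|---|---|---|---|
| 2 | 2/3 | 2/3* | 3/5* | 1/2 |
| 3 | 4/7 | 4/7 | 4/7* | 2/5 |
| 5 | 4/9 | 4/9 | 4/9* | 2/7 |
| 10 | 2/7 | 2/7 | 2/7* | 1/6 |

Table 1: Exponents $\alpha$ in the risk bound $n^{-\alpha}$. An asterisk marks an additional logarithmic factor.

## 5 Finding a data-driven fit

Now let the pairs $(X_i,Y_i)$ be i.i.d., let $P_X$ be any design distribution on $\mathcal X$, and write $\|f\|^2=\int f^2dP_X$. The estimators above give values at design points only. As in local fitting, we solve one problem for each target point $x$. Let $n_1=\lfloor n/2\rfloor$.

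1. Draw independent fair variables $\eta_1,\dots,\eta_{n_1}\in\{0,1\}$ and a uniform random permutation of $n_1+1$ objects. These are drawn once and kept.
2. For a target $x$, take the pairs $(X_i,2\eta_iY_i)$, $i\le n_1$, together with $(x,0)$, in the permuted order. Apply (5) or (7) to them with tuning parameter $\tau$. Let $\hat m_\tau(x)$ be the fitted value at the added point, truncated to $[-1,1]$.
3. Let $\tau$ run through all $(N,\rho)$ and all $(J,s,\rho)$ in which $N\le n_1+1$ and $\rho\in[1/n,n]$ are integer powers of two, $0\le J\le L$ and $4\le s\le L+4$. Here $L$ refers to the sample size $n_1+1$, and (5) is omitted if $d=1$.
4. Let $\hat m$ be the $\hat m_\tau$ with the smallest squared error on the remaining $n-n_1$ observations.

All choices in Section 3.1 are made by fixed rules. The procedure uses none of the constants $\sigma,\beta,\Lambda,\nu,k,A$. It does not need to know which family of sets generates the basis.

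**Theorem 4.**
*Assume (A1) to (A3), and let $P_X$ be any distribution on $\mathcal X$. Under (A4), $E\|\hat m-m\|^2$ obeys the bound in (6). Under (A5), it obeys the bound in (8). The bounds persist if each convex program is solved only to accuracy $1/n$. For fixed $d$, the value $\hat m(x)$ is then computed with a number of operations on real numbers which is polynomial in $n$.*

The exponents cannot be improved, whatever the computing time.

**Theorem 5.**
*Let the errors be $N(0,\sigma^2)$ with $\sigma>0$, independent of the design. Under (A4) put $k=d$ and $\beta_0=(d+1)/2$. Under (A5) let $k$ be an integer and put $\beta_0=k$. Let $P_X$ be uniform on $\mathcal X=[0,1]^k\times\{0\}^{d-k}$ and let $b=\min\{\beta,\beta_0\}$. Then every estimator $\tilde m$ satisfies*
$$\sup_mE\|\tilde m-m\|^2\ge C^{-1}n^{-2b/(2b+k)},$$
*where $m$ ranges over the functions allowed by (A1) to (A3) and the respective condition. For $\beta\le\beta_0$ this holds already with a known linear basis and $q=k$. For $\beta>\beta_0$ it holds with $q=1$.*

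Under (A5) with integer $k>\beta$, therefore, ignorance of the basis, of the smoothness and of the design costs only a constant factor in the worst-case risk.

## 6 Discussion

Einbeck (2003) observed that the benefit of a general basis depends on how much is known about the regression function. Our results show that, up to the smoothness $\beta_0$, it is enough for the classical exponent that a suitable basis of bounded variation *exists*. Above $\beta_0$ the basis is the harder part of the problem.

The results have some limits. Optimality is meant in the minimax sense over all bases in the class. If $q<k$, faster rates may be possible, and we do not claim to attain them. We have not determined the best logarithmic factors in (6) or in the second line of (8). The program (7) has $O(n\log^dn)$ variables, but (5) has up to $Cn^{d+d^2}$, so Theorem 2 establishes tractability in principle only. Finally, we do not analyze Einbeck's pre-fit algorithm itself.

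Theorem 1 holds for any family of sets, whereas Section 3.1 uses that a segment crosses a hyperplane at most once. It would be interesting to find a relaxation of polynomial size for sets with curved boundaries.

## Appendix

### A Regularity conditions

**(A1)** We have $|m|\le1$ on $\mathcal X$. Given $\mathbb X$, the errors are independent with mean zero, and $E(e^{t\epsilon_i}|\mathbb X)\le e^{\sigma^2t^2/2}$ for all real $t$.

**(A2)** Representation (1) holds on $\mathcal X$, for some $q\ge1$ and some norm on $\mathbb R^q$.

**(A3)** Let $\beta>0$, $\Lambda>0$, and let $p$ be the largest integer smaller than $\beta$. The derivatives of $g:\mathbb R^q\to\mathbb R$ of orders $0,\dots,p$ exist and have norm at most $\Lambda$ as multilinear forms. Further,
$$\|D^pg(y)-D^pg(y')\|\le\Lambda\|y-y'\|^{\beta-p}.$$

**(A4)** We have $d\ge2$, and each $R\in\mathcal R$ is an intersection of at most $\nu$ open or closed half-spaces, where $\nu\ge1$.

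**(A5)** Each $R\in\mathcal R$ is an orthant, and $\mathcal X$ has grid dimension at most $k\in[1,d]$ with constant $A\ge1$.

### B Proofs

#### B.1 Proof of Theorem 1

Only the traces of the sets on the design matter, or, for orthants, the traces of their factors on the observed coordinates. Merging sets with equal traces and averaging $v$ over them, we may assume that $\mu$ has finite support. For design points $x,x'$ put
$$\delta(x,x')=\mu\{R:1_R(x)\ne1_R(x')\}.$$
By (1), $\|\Phi(x)-\Phi(x')\|\le\delta(x,x')$.

*The expansion.* Suppose that $\mathcal Q_0,\dots,\mathcal Q_J$ are successively finer partitions of the design, and that the cells of $\mathcal Q_\ell$ have $\delta$-diameter at most $d2^{-\ell}$. Choose a point $x_Q$ in each cell $Q$. Let $T_Q$ be the Taylor polynomial of $g$ of degree $p$ at $\Phi(x_Q)$. Define $f_\ell=T_Q\circ\Phi$ on $Q\in\mathcal Q_\ell$, and $f_{-1}=0$. By (A3), $|m-f_J|\le C2^{-\beta J}$.

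For $x\in Q\in\mathcal Q_\ell$ write $\Delta(x)=\Phi(x)-\Phi(x_Q)$. Then
$$(f_\ell-f_{\ell-1})(x)=\sum_{j=0}^pM_{Q,j}[\Delta(x),\dots,\Delta(x)],\qquad\|M_{Q,j}\|\le C2^{-(\beta-j)\ell},\tag{9}$$
with $j$-linear forms $M_{Q,j}$. For $\ell=0$ this is immediate. For $\ell\ge1$, let $Q'$ be the parent of $Q$. Then $j!\,M_{Q,j}=D^j(g-T_{Q'})(\Phi(x_Q))$, which has norm at most $\Lambda\|\Phi(x_Q)-\Phi(x_{Q'})\|^{\beta-j}$.

Suppose further that for each $\ell$ there is a random function $\xi$ with values in $\mathbb R^q$ such that, at every design point,
$$\|\xi(x)\|\le C2^{-\ell},\qquad\|E\xi(x)-\Delta(x)\|\le n^{-12}.\tag{10}$$
Take independent copies $\xi_1,\dots,\xi_p$ and set
$$t_\ell(x)=\sum_{j=0}^pM_{Q,j}[\xi_1(x),\dots,\xi_j(x)]\qquad(x\in Q\in\mathcal Q_\ell).$$
Then $|t_\ell|\le C2^{-\beta\ell}$. By independence and multilinearity, $Et_\ell$ is the sum in (9) with $E\xi$ in place of $\Delta$. Hence it differs from $f_\ell-f_{\ell-1}$ by at most $C2^\ell n^{-12}$. Summing over $\ell$ and using $2^J\le n$ gives (2). It remains to construct $\mathcal Q_\ell$ and $\xi$ from few sets.

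*General families.* Let $r=\lceil3\cdot2^\ell\log n\rceil$ and draw $r$ sets independently from $\mu$. A pair with $\delta(x,x')>2^{-\ell}$ is separated by none of them with probability at most $n^{-3}$. Hence some family $\mathcal N_\ell$ of $r$ sets separates all such pairs. Let $\mathcal Q_\ell$ be the partition generated by $\mathcal N_0\cup\dots\cup\mathcal N_\ell$.

With new independent draws $R_1,\dots,R_r$ put
$$\xi^0(x)=\frac1r\sum_{u=1}^rv(R_u)\{1_{R_u}(x)-1_{R_u}(x_Q)\}\qquad(x\in Q).$$
Then $E\xi^0=\Delta$ and $\|\xi^0\|\le1$. The number of draws separating $x$ from $x_Q$ is binomial with mean at most $r2^{-\ell}$. By Chernoff's inequality it exceeds $6r2^{-\ell}$ with probability at most $2^{-6r2^{-\ell}}\le n^{-12}$.

Let $\xi(x)=\xi^0(x)$ if $\|\xi^0(x)\|\le6\cdot2^{-\ell}$, and $\xi(x)=0$ otherwise. This satisfies (10). The value $t_\ell(x)$ is determined by the cell of $x$ and its membership in $pr$ drawn sets. Altogether these are at most $C2^\ell\log n$ indicators.

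*Orthants.* The functions $\psi_a(t)=\mu\{R:t\in U_a\}$ are nondecreasing with values in $[0,1]$, and
$$\delta(x,x')\le\sum_a|\psi_a(x_a)-\psi_a(x'_a)|.$$
Group the observed values of coordinate $a$ according to $\lfloor2^\ell\psi_a\rfloor$. This gives at most $2^\ell+1$ groups of consecutive values. Their products define partitions $\mathcal Q_\ell$ as required.

For a group $I$ on axis $a$ with extreme values $t^-\le t^+$, let
$$\mathcal S_I=\{R:t^+\in U_a,\ t^-\notin U_a\}.$$
Then $\mu(\mathcal S_I)=\psi_a(t^+)-\psi_a(t^-)\le2^{-\ell}$. For each group draw one orthant $R_I$ from $\mu(\cdot\,|\,\mathcal S_I)$, omitting groups with $\mu(\mathcal S_I)=0$. For $x$ in the cell $Q$ given by $I_1\times\dots\times I_d$ put
$$\xi(x)=\sum_{a=1}^d\mu(\mathcal S_{I_a})\,\frac{v(R_{I_a})\{1_{R_{I_a}}(x)-1_{R_{I_a}}(x_Q)\}}{\#\{a':R_{I_a}\in\mathcal S_{I_{a'}}\}}.$$
An orthant which separates $x$ from $x_Q$ belongs to some $\mathcal S_{I_a}$, and the denominator corrects for multiple membership. Thus $E\xi=\Delta$ and $\|\xi\|\le d2^{-\ell}$.

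The $p$ copies of $\xi$ use at most $pd(2^\ell+1)$ orthants. Each of them adds at most one cut per axis to the cuts between the groups. This proves the second assertion. ∎

#### B.2 A lemma on least squares

We use a projection argument known from the lasso, see Dalalyan, Hebiri & Lederer (2017). In B.2 to B.4, expectations over the errors are conditional on $\mathbb X$.

**Lemma.** *Let $K\subset\mathbb R^n$ be compact and convex, let $V_0\subset V$ be linear subspaces, and let $\Pi$ be the orthogonal projection onto $V$. Under (A1), the projection $\hat f$ of $Y$ onto $V_0+K$ satisfies, for every $f\in V_0+K$,*
$$E\|\hat f-m\|_n^2\le\|f-m\|_n^2+\frac{\sigma^2\dim V}n+2W,\qquad W=E\sup_{f'\in K}\langle(I-\Pi)\epsilon,f'\rangle_n.\tag{11}$$

*Proof.* By convexity, $\|Y-\hat f\|_n^2+\|\hat f-f\|_n^2\le\|Y-f\|_n^2$. Hence
$$\|\hat f-m\|_n^2\le\|f-m\|_n^2+2\langle\epsilon,\hat f-f\rangle_n-\|\hat f-f\|_n^2.$$
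We have $2\langle\Pi\epsilon,\hat f-f\rangle_n-\|\hat f-f\|_n^2\le\|\Pi\epsilon\|_n^2$, which has mean at most $\sigma^2\dim V/n$. The vector $(I-\Pi)\epsilon$ has mean zero and is orthogonal to $V_0$. Therefore $E\langle(I-\Pi)\epsilon,\hat f-f\rangle_n\le W$. ∎

#### B.3 Proof of Theorem 2

*One step function.* Let $H_1,\dots,H_r\in\mathcal H$ be distinct, and let
$$t=G(1_{H_1},\dots,1_{H_r}),\qquad G:\{0,1\}^r\to[-\alpha,\alpha].$$
We claim that $t$ has the form (5) with
$$\sum_\chi|\theta_\chi|\,\|\chi\|_n\le C\alpha\,r^{(d+1)/2}N^{-1/(2d)}.\tag{12}$$

The vector $(t(z_i))_i$ is constant on each window and serves as $f_0$. For $y\in\partial H_u$, let $G_u(y)$ be the increment of $G$ when its $u$-th argument changes from 0 to 1, the other arguments being the indicators at $y$. Along $[z_i,X_i]$ the indicators change one at a time, and each changes at most once. Hence
$$t(X_i)-t(z_i)=\sum_{u=1}^r\{1_{H_u}(X_i)-1_{H_u}(z_i)\}\,G_u(y_{iH_u}).\tag{13}$$

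The function $G_u$ is bounded by $2\alpha$. It is constant on each open cell of the arrangement which the other boundaries induce in $\partial H_u$, and all points $y_{iH_u}$ lie in such cells.

An arrangement of at most $r$ hyperplanes in $\mathbb R^{d-1}$, restricted to a large simplex, can be refined to a triangulation with at most $Cr^{d-1}$ simplices (the bottom-vertex triangulation; Matoušek, 2002, Section 6.5). Translate this triangulation by a sufficiently small generic vector. Then each $y_{iH_u}$ lies in the interior of exactly one simplex, and points in the same simplex have the same value of $G_u$. Each open simplex is the trace on $\partial H_u$ of an intersection of $d$ open half-spaces.

Thus (13) is a sum of at most $Cr^d$ vectors (4), with coefficients bounded by $2\alpha$. For fixed $u$ these vectors have disjoint supports. By (3), the sum of all their squared norms is at most $CrN^{-1/d}$. The Cauchy–Schwarz inequality gives (12).

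*Approximation.* Put $J=\lfloor\log_2n/(2b+d)\rfloor$ and $N=2^{dJ}\le n$. Let $f=\sum_\ell Et_\ell$ be given by Theorem 1. By (A4), each realization of $t_\ell$ agrees on the design with a step function as above, with $r\le C2^\ell\log n$ and $\alpha=C2^{-\beta\ell}$. Here $G$ is set to zero on patterns which do not occur in the design.

By convexity and (12), $f$ has the form (5) with a weighted sum of at most
$$C(\log n)^{(d+1)/2}\,2^{-J/2}\sum_{\ell=0}^J2^{((d+1)/2-\beta)\ell}\le C(\log n)^{(d+3)/2}\,2^{-bJ}\sqrt N.$$
Let $\rho$ be the smallest power of two exceeding the right-hand side.

*Stochastic term.* Apply the lemma with $V=V_0$ the space of vectors which are constant on each window, and with $K$ the convex hull of $0$ and the vectors $\pm\rho\chi/\|\chi\|_n$. Each variable $\langle\epsilon,(I-\Pi)\chi\rangle_n/\|\chi\|_n$ is sub-Gaussian with variance parameter at most $\sigma^2/n$. Since $|\mathcal D|\le Cn^{d+d^2}$, we have $W\le C\rho\sqrt{\log n/n}$. Hence the risk is at most
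$$C\Big\{2^{-2\beta J}+\frac Nn+(\log n)^{d/2+2}\,2^{-bJ}\sqrt{\frac Nn}\Big\}.$$
Both $2^{-2bJ}$ and $N/n$ have order $n^{-2b/(2b+d)}$, and $b\le\beta$. This proves (6). ∎

#### B.4 Proof of Theorem 3

*One step function.* Let $0\le\ell\le J$. Let $|t|\le\alpha$, and let $t$ be constant on the cells of a product partition with at most $C2^\ell$ intervals per axis. We claim that $t=\sum_B\theta_B1_B$ with
$$\Omega(\theta)\le Cs^{2d+2}(1+J-\ell)^{d+1}\,\alpha\,2^{k\ell(1-2/s)}.\tag{14}$$

Fix an axis. Call a dyadic interval *mixed* if it contains the mid-ranks of observed values from two different intervals of the partition. We use three facts.

1. There are at most $C2^\ell$ mixed intervals of any given length, since each contains a different cut.
2. No interval of length $2^{-L}$ is mixed, since distinct mid-ranks differ by at least $1/n$.
3. A mixed interval of length $2^{-\lambda}$ contains a fraction at most $2^{1-\lambda}$ of the observations. Indeed, the difference of its extreme mid-ranks counts the observations at the two extreme values with weight $1/(2n)$, and all others in it with weight $1/n$.

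On each axis select the maximal unmixed dyadic intervals of length at most $2^{-\ell}$. They partition $[0,1)$. Their products partition the design into rank boxes on which $t$ is constant. Let $\theta_B$ be the value of $t$ on these boxes, and zero for all other boxes.

Consider the selected boxes of shape $j$, and put $e=\max_aj_a-\ell\ge0$. A selected interval shorter than $2^{-\ell}$ has a mixed parent. By fact 1, there are thus at most $C2^\ell$ selected intervals of each length on each axis. Together with the gaps between them, those of length $2^{-j_a}$ on the axes $a=1,\dots,d$ form a product partition. So by (A5) there are at most $C2^{k\ell}$ selected boxes of shape $j$. By facts 1 and 3, their masses $\pi_B$ sum to at most $C2^{-e}$.

Since $0<\gamma-1<1$, concavity gives
$$\sum_{B\text{ of shape }j}\pi_B^{\gamma-1}|\theta_B|^\gamma\le C\alpha^\gamma\,2^{k\ell(2-\gamma)}\,2^{-e(\gamma-1)}.$$
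At most $(e+1)^d$ shapes with a given $e$ occur, and they have $w_j\le(1+J-\ell)^{d+1}(1+e)^{d+1}$. Moreover
$$\sum_{e\ge0}(1+e)^{2d+1}2^{-e/(s-1)}\le Cs^{2d+2},\qquad\frac{2-\gamma}\gamma=1-\frac2s.$$
Summing over the shapes and taking the power $1/\gamma\le1$ proves (14).

*Approximation.* Put $b=\min\{\beta,k\}$, $J=\lfloor\log_2n/(2b+k)\rfloor$ and $N=2^{kJ}\le n$. Since $\Omega$ is a norm, the function $f=\sum_\ell Et_\ell$ from the second part of Theorem 1 has coefficients with
$$\Omega(\theta)\le Cs^{2d+2}\sum_{\ell=0}^J(1+J-\ell)^{d+1}\,2^{(k(1-2/s)-\beta)\ell}.\tag{15}$$

*Stochastic term.* Apply the lemma with $V_0=\{0\}$ and $K$ the set in (7). Let $V$ be the span of the $1_B$ with $\pi_B>w_B/N$. Boxes of one shape are disjoint and $\sum_jw_j^{-1}\le C$. Hence $\dim V\le CN$.

Let $Z_B=\langle(I-\Pi)\epsilon,1_B\rangle_n$. It vanishes for the boxes spanning $V$. For the others it is sub-Gaussian with variance parameter at most $\sigma^2\pi_B/n$, so that
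$$E|Z_B|^s\le(Cs\pi_B/n)^{s/2}.$$
The exponents $\gamma$ and $s$ are conjugate, and $(\gamma-1)(s-1)=1$. The inequalities of Hölder and Jensen give
$$W\le\rho\Big(\sum_Bw_B^{1-s}\pi_B^{-1}E|Z_B|^s\Big)^{1/s}\le C\rho\sqrt{\frac sn}\Big(\sum_{B:\,\pi_B\le w_B/N}w_B^{1-s}\pi_B^{s/2-1}\Big)^{1/s}.$$
In the last sum $\pi_B^{s/2-1}\le\pi_B(w_B/N)^{s/2-2}$, because $s\ge4$. The $\pi_B$ of one shape add up to one. The sum is therefore at most $N^{2-s/2}\sum_jw_j^{-1-s/2}\le CN^{2-s/2}$, and
$$W\le C\rho\sqrt{s/n}\;N^{2/s-1/2}.\tag{16}$$

*Conclusion.* If $\beta<k$, let $s$ be the smallest integer with $s\ge4$ and $k(1-2/s)>\beta$. The right-hand side of (15) is then at most $C2^{-\beta J}N^{1-2/s}$. Take for $\rho$ the next larger power of two. By (11) and (16) the risk is at most
$$C\big\{2^{-2\beta J}+N/n+2^{-\beta J}\sqrt{N/n}\big\}\le Cn^{-2\beta/(2\beta+k)}.$$

If $\beta\ge k$, take $s=L+4$. Then (15) is at most $CL^{3d+4}$, and we choose $\rho$ of this order. Now $N$ has order $n^{1/3}$, $N^{2/s}\le4$ and $2^{-\beta J}\le1/N$. The risk is at most
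$$C\big\{N^{-2}+N/n+L^{3d+5}(nN)^{-1/2}\big\},$$
which gives the second line of (8). ∎

#### B.5 Proof of Theorem 4

*A new target point.* Let $(X_0,Y_0,\eta_0)$ be an independent copy of $(X_1,Y_1,\eta_1)$. Apply the estimator with parameter $\tau$ to the permuted pairs $(X_i,2\eta_iY_i)$, $0\le i\le n_1$. Let $D_i$ be its squared error at $X_i$.

The errors of these pairs are $2\eta_i\epsilon_i+(2\eta_i-1)m(X_i)$. They satisfy (A1) with $4\sigma^2+1$ in place of $\sigma^2$. The permuted sample is i.i.d. and independent of the permutation, so $ED_0$ equals the expected average of the $D_i$. Theorems 2 and 3 bound this average.

On $\{\eta_0=0\}$, the truncated fit at $X_0$ equals $\hat m_\tau(X_0)$. This event has probability $1/2$ and is independent of $(\hat m_\tau,X_0)$. Truncation does not increase the error. Hence
$$E\|\hat m_\tau-m\|^2\le2ED_0.$$
For $n\ge C$, the parameters used in B.3 and B.4 are among the candidates. For smaller $n$ the claim follows from $\|\hat m-m\|^2\le4$.

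*Selection.* This is the usual hold-out argument (compare Györfi et al., 2002, Chapter 7). Condition on the first $n_1$ observations and on the randomization. Put $h_\tau=\hat m_\tau-m$, so that $|h_\tau|\le2$. Let $\Gamma_\tau$ be the average of $h_\tau(X)^2-2\epsilon h_\tau(X)$ over the other $n_2=n-n_1$ observations. The selected parameter $\hat\tau$ minimizes $\Gamma_\tau$.

For $\lambda=1/\{8(1+\sigma^2)\}$, condition (A1) gives
$$Ee^{-\lambda(h_\tau^2-2\epsilon h_\tau)}\le Ee^{-3\lambda h_\tau^2/4}\le1-\frac\lambda2\|h_\tau\|^2.$$
In the last step we used $e^{-z}\le1-2z/3$ for $0\le z\le3/8$. Therefore
$$E\exp\{n_2\lambda(\|h_\tau\|^2/2-\Gamma_\tau)\}\le1.$$
With $M\le C\log^3n$ candidates, Jensen's inequality yields
$$E\max_\tau\big(\|h_\tau\|^2/2-\Gamma_\tau\big)\le\frac{\log M}{\lambda n_2}.$$
Since $E\Gamma_{\hat\tau}\le\min_\tau\|h_\tau\|^2$, we obtain
$$E\|\hat m-m\|^2\le2\min_\tau E\|\hat m_\tau-m\|^2+C\,\frac{\log M}n.$$
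The last term is of smaller order than the bounds (6) and (8).

*Computation.* The windows and both dictionaries can be constructed in polynomial time, and $O(n\log^3n)$ convex programs are solved. In each of them $V_0$ can be projected out. The set $K$ has diameter polynomial in $n$, and linear functions are maximized over it explicitly.

After $T$ steps the Frank–Wolfe algorithm has objective error $O(\operatorname{diam}(K)^2/T)$ (Jaggi, 2013). Polynomially many steps therefore give accuracy $1/n$. By the first inequality in the proof of the lemma, the result is then within squared empirical distance $1/n$ of the exact solution. This changes only the constants. ∎

#### B.6 Proof of Theorem 5

Fix a nonzero smooth function $\kappa$ with compact support in $(0,1)^k$. Let $1/h=\lceil n^{1/(2b+k)}\rceil$, and for signs $\omega_z=\pm1$ put
$$f_\omega(x)=c\,h^b\sum_{z\in\{0,\dots,1/h-1\}^k}\omega_z\,\kappa(x/h-z),\qquad x\in\mathbb R^k.$$
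Changing one sign changes the function by a squared norm of order $h^{2b+k}$. The Kullback–Leibler divergence between the two sample distributions is at most $Cnh^{2b+k}\le C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a maximal risk of at least $C^{-1}h^{2b}$. It remains to show that all $f_\omega$ belong to the class when $c$ is a small constant. Clearly $|f_\omega|\le1$.

Let $\beta\le\beta_0$. Take $\Phi(x)=x/k$, which has the form (1) in both settings because
$$x_a=\int_0^11\{x_a>t\}\,dt.$$
The function $g(y)=f_\omega(ky)$ satisfies (A3) for small $c$, by the usual scaling of disjoint bumps.

Let $\beta>\beta_0$. Take a fixed smooth $g$ with compact support which satisfies (A3) and equals $c'y$ on $[-1,1]$, for some $c'>0$. Put $\Phi=f_\omega/c'$. It suffices to show that $f=f_\omega$ has variation at most $Cc$.

For orthants we have $b=k$. The function $f$ is the distribution function of the signed density $\partial_1\cdots\partial_kf$, whose total mass in absolute value is at most $Cc\,h^{b-k}=Cc$.

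For half-spaces we have $b=(d+1)/2$, and we use Radon inversion as in Mao, Siegel & Xu (2024). With $\mathcal Ff$ the Fourier transform,
$$f(x)=\int_{S^{d-1}}f_w(w^Tx)\,dw,\qquad f_w(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|u|^{d-1}\mathcal Ff(uw)\,e^{iut}\,du.$$
On the unit cube, $f_w(w^Tx)$ is a constant plus $\int_{-\sqrt d}^{\sqrt d}f_w'(t)\,1\{w^Tx>t\}\,dt$. By the Cauchy–Schwarz inequality and Plancherel's theorem, the square of the total weight is at most
$$C\int_{S^{d-1}}\|f_w'\|_{L_2}^2\,dw\le C\int|\zeta|^{d+1}|\mathcal Ff(\zeta)|^2d\zeta\le C\|f\|_{L_2}\|D^{d+1}f\|_{L_2}\le Cc^2h^{2b-d-1}=Cc^2.$$
This completes the proof. ∎

## References

Aistleitner, C. and Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma–Hlawka inequality. *Acta Arith.* **167**, 143–171.

Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.* **18**(19), 1–53.

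Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* **50**, 285–314.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39**, 930–945.

Basu, S., Pollack, R. and Roy, M.-F. (1996). On the number of cells defined by a family of polynomials on a variety. *Mathematika* **43**, 120–126.

Bibaut, A. F. and van der Laan, M. J. (2019). Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244.

Bungartz, H.-J. and Griebel, M. (2004). Sparse grids. *Acta Numerica* **13**, 147–269.

Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23**, 552–581.

Einbeck, J. (2003). Multivariate local fitting with general basis functions. *Comput. Statist.* **18**, 185–203.

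Einbeck, J. (2004). Local fitting with a power basis. *REVSTAT* **2**, 101–126.

Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* **49**, 769–792.

Frank, I. E. and Friedman, J. H. (1993). A statistical view of some chemometrics regression tools. *Technometrics* **35**, 109–135.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* New York: Springer.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35**, 2589–2619.

Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *Proc. 30th Int. Conf. Machine Learning*, 427–435.

Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Ann. Statist.* **37**, 1360–1404.

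Ki, D. and Guntuboyina, A. (2026). What functions does XGBoost learn? arXiv:2601.05444.

Ma, L., Siegel, J. W. and Xu, J. (2022). Uniform approximation rates and metric entropy of shallow neural networks. *Res. Math. Sci.* **9**, 46.

Mao, T., Siegel, J. W. and Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

Matoušek, J. (1992). Efficient partition trees. *Discrete Comput. Geom.* **8**, 315–334.

Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.* **177**, 55–73.

Matoušek, J. (2002). *Lectures on Discrete Geometry.* New York: Springer.

Parhi, R. and Nowak, R. D. (2023). Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory* **69**, 1125–1140.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48**, 1875–1897.

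Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040–1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* New York: Springer.

Yang, Y. and Zhou, D.-X. (2023). Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561.
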